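# A Randomized Approximation Scheme for Exactly Incentive Compatible Information Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver commits, without payments, to a rule for acting on the reports of strategic senders whose signals are independent given a hidden state. An efficient algorithm for this problem was known for identical senders with a constant number of signals. We remove both restrictions at the cost of a factor $1-\varepsilon$. For every explicitly given game with nonnegative receiver utility, we sample a mechanism that is *exactly* Bayesian incentive compatible and earns a $1-\varepsilon$ fraction of the optimum. The expected running time is polynomial in the size of the game and $1/\varepsilon$, and neither guarantee has a failure probability. The result extends to private values and, for linear utilities, to combinatorial action sets with an exact optimization oracle. We also show that exactly optimal mechanisms always have polynomial-size descriptions, which answers a question of Cacciamani, Castiglioni and Gatti. However, no algorithm can sample them efficiently from the description of the game unless $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$, even with identical senders and two actions.

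## 1. Introduction

A decision maker often depends on people who know more than she does and who care about what she decides. Juries, hiring committees and expert panels are examples in which she cannot pay for particular reports. Her only instrument is the rule that turns reports into a decision.

Cacciamani et al. (2023) began the computational study of this problem with many senders. An optimal incentive compatible (IC) mechanism solves a linear program with one variable per action and signal profile, so the program is exponentially large. They reduce it to polynomial size when the senders are identical and the number of signals is constant. For more signals, they leave open whether an optimal mechanism can even be stored in polynomial space.

The standard remedy for a large profile space is to sample it, which yields approximately IC mechanisms. Without payments, approximate and exact IC can be far apart. Suppose one sender observes a fair bit that the receiver wants to match, and the sender gains $\gamma>0$ whenever the action is $1$. Following the report is $\gamma$-IC and has value $1$, while every IC mechanism has value $1/2$. With many senders, the stakes are signed sums over exponentially many profiles, and cancellation can make them far smaller than any sampling error. This leads to the question:

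> *Can a computationally bounded receiver make truthful reporting an exact equilibrium and still do almost as well as an unbounded one?*

### 1.1 Original Contribution

We show that she can, provided that the game is given explicitly and the signals are conditionally independent. Our main result (Theorem 3.3) samples an exactly IC, $(1-\varepsilon)$-optimal mechanism in expected time polynomial in $1/\varepsilon$ and the size of the game. The numbers of senders, signals, states and actions are all part of the input. The senders may differ in both information and preferences.

Actions may also be combinatorial objects, such as matchings, if utilities are linear and we can optimize linear functions over them exactly. In this setting, the theorem reduces Bayesian mechanism design *without money* to linear optimization, with no loss in incentives. To our knowledge, this is new even for independent private values.

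The mechanism fixes a *promise*: a vector of interim action probabilities that satisfies the IC constraints exactly. It then reads the reports one at a time. Before reading each report, it splits the promise into one continuation promise per possible report. We use approximation only to keep the promises feasible, while the equations that link them hold exactly.

Three further results complete the offline picture.

- Exactly optimal mechanisms have polynomial-size descriptions (Theorem 3.1).
- The dependence on $1/\varepsilon$ cannot be made polylogarithmic unless $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$. This holds for ex-interim IC in the symmetric model of Cacciamani et al., once the number of signals is unrestricted (Theorem 4.1).
- Adding a single participation constraint makes every constant-factor approximation NP-hard (Proposition 4.2).

As a by-product, we obtain an efficient online algorithm for full feedback whose regret and IC violation are $\sqrt T$ times a polynomial in the size of the game, up to logarithmic factors (Theorem 5.1).

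### 1.2 Related Works

Eliciting information from several experts without transfers has been studied in economics by Wolinsky (2002) and Gerardi et al. (2009). Kattwinkel and Winter (2024) characterize the optimal mechanism for identical senders when states, signals and actions are binary. For a constant number of agents, optimal randomized mechanisms can be found by linear programming (Conitzer and Sandholm, 2002).

With many agents, the usual tool is the reduced form (Border, 1991). Optimizing exactly over reduced forms is #P-hard already for public projects (Gopalan et al., 2015), and Dughmi and Xu (2016) prove a related result for persuasion. Cai et al. (2012) approximate the set of reduced forms by sampling and obtain approximately IC mechanisms. Theorem 3.1 adapts their decomposition into virtual welfare maximizers. Dughmi et al. (2017) and Cai et al. (2021) achieve exact IC efficiently, but they use payments and independent types.

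Our algorithm builds on three existing ideas.

1. Bhattacharyya et al. (2026) approximate the total variation distance between mixtures of product distributions by sparsifying after each coordinate; see also Fu (2026). Section 3.2 applies their recursion to sums of polytopes. The sparsification step is a standard sensitivity-sampling argument (Langberg and Schulman, 2010), and Jambulapati et al. (2023) give much sharper bounds for sums of norms.
2. Promises as state variables come from repeated games (Abreu et al., 1990). Alaei et al. (2012) implement single-item reduced forms by visiting the agents in sequence.
3. Göbel et al. (2024) make an approximate sampler exact by running an exponential-time correction with exponentially small probability.

Sparsification produces a short weighted list of profiles. This list estimates values, but it does not say what to do on the reported profile, which is typically absent from it. Our main technical contribution, in Section 3.3, turns such lists, each of which may be wrong, into one mechanism that satisfies the constraints exactly.

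## 2. Preliminaries

**Game model.** A state $\theta\in\Theta$ is drawn from a prior $p$. Each sender $i\in[n]$ observes a signal $s_i\in S_i$ drawn from $\psi_i(\cdot\mid\theta)$, independently given $\theta$. Let $\mathcal S=\prod_iS_i$. The senders report simultaneously, and the receiver picks an action $a$ from a nonempty set $\mathcal A\subseteq\{0,1\}^m$. Sender $i$ obtains $a^\top u_i(\theta,s_i)$. The receiver obtains $\sum_i a^\top v_i(\theta,s_i)$, which we assume is nonnegative.

The input lists $p,\psi_i,u_i,v_i$ as rational tables. We access $\mathcal A$ through a deterministic oracle that maximizes $a^\top y$ for any $y\in\mathbb Q^m$. Taking $\mathcal A$ to be the unit vectors gives $m$ listed actions with arbitrary utilities, and then the oracle is trivial.

A game is *symmetric* if its actions are listed, its payoffs lie in $[0,1]$ and depend only on $(a,\theta)$, and all senders share one signaling scheme and one utility function. This is the model of Cacciamani et al. (2023). Another special case, $|\Theta|=1$ and $v_i=u_i$, is welfare maximization with independent private values.

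**Mechanisms.** Let $P=\operatorname{conv}\mathcal A$. Utilities depend only on the expected action, so a mechanism is a map $x:\mathcal S\to P$. An algorithm *samples* $x$ if, given the game and reports $s$, it outputs $a\in\mathcal A$ with $\mathbb E[a]=x(s)$. The expectation is over all of the algorithm's coins, which are tossed after the reports are made.

The *reduced form* $\xi(x)\in\mathbb R^d$, where $d=m|\Theta|\sum_i|S_i|$, has blocks

$$
\xi(x)[i,\theta,t]=\sum_{s_{-i}}\Big(\prod_{j\ne i}\psi_j(s_j\mid\theta)\Big)\,x(t,s_{-i}).
$$

This is the expected action in state $\theta$ when sender $i$ reports $t$ and the others are truthful. The receiver's expected utility is

$$
U_{\mathrm R}(x)=\sum_{i,\theta,t}p(\theta)\psi_i(t\mid\theta)\,v_i(\theta,t)^\top\xi(x)[i,\theta,t].
$$

**Incentive compatibility.** If sender $i$ applies a deviation $\varphi:S_i\to S_i$, her expected utility is

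$$
U_i^\varphi(x)=\sum_{\theta,t}p(\theta)\psi_i(t\mid\theta)\,u_i(\theta,t)^\top\xi(x)[i,\theta,\varphi(t)].
$$

We write $U_i$ when $\varphi$ is the identity. Given explicit lists $\Phi_i$ of deviations and $\nu\ge0$, a mechanism is *$\nu$-IC* if $U_i^\varphi(x)-U_i(x)\le\nu$ for all $i$ and $\varphi\in\Phi_i$. It is *IC* if it is $0$-IC.

The deviations that change a single signal give *ex-interim* IC, which is the usual Bayesian notion. The constant deviations give the *ex-ante* IC of Cacciamani et al. Under either notion, every constant mechanism is IC.

**Polyhedral tools.** All our polytopes have rational vertices of polynomial encoding length. We use two known facts about them.

**Fact 2.1** (Grötschel et al., 1988, Chapter 6). *Vertices have polynomial encoding length if and only if the polytope is defined by inequalities that each have polynomial length. Optimization and separation are polynomial-time equivalent. Given either oracle, one can, in deterministic polynomial time, find an optimal vertex or detect emptiness, and write a given rational point of the polytope as a convex combination of vertices.*

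We can therefore solve linear programs with variables $y_1,\dots,y_N\in P$ and further explicit constraints. We can also sample an action with any prescribed rational mean in $P$ in expected polynomial time.

**Fact 2.2** (Awerbuch and Kleinberg, 2008). *Given a linear optimization oracle for a polytope $Y$, one can find in polynomial time a basis of $\operatorname{span}Y$, made of points of $Y$, in which every point of $Y$ has all coordinates in $[-2,2]$.*

## 3. Offline Information Acquisition

We first describe the set of reduced forms recursively, then approximate it, and finally construct the mechanism. All proofs are in the appendix.

### 3.1 Compact Formulation

The receiver's problem has the form

$$
\mathrm{OPT}=\max\{\,r^\top\xi(x)\;:\;x:\mathcal S\to P,\ \ G\,\xi(x)\le g\,\}, \tag{1}
$$

where $r,G,g$ are explicit and every constant mechanism is feasible. Moreover,

$$
\xi(x)=\sum_{s\in\mathcal S}W(s)\,x(s),\qquad W(s)=W_1(s_1)\cdots W_n(s_n)\,B. \tag{2}
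$$

Here $B\in\mathbb Q^{d\times m}$ is a stack of identity matrices. The diagonal matrix $W_j(s_j)$ multiplies block $(i,\theta,t)$ by $\psi_j(s_j\mid\theta)$ if $j\neq i$, and by $\mathbf 1[s_j=t]$ if $j=i$. We use (2) to define $\xi$ on all maps $\mathcal S\to\mathbb R^m$.

The *score rule* of a vector $y\in\mathbb Q^d$ plays, on reports $s$, an action maximizing $y^\top W(s)a$. It can be evaluated in polynomial time.

**Theorem 3.1.** *Every game has an optimal IC mechanism that is a lottery over at most $d+1$ score rules, whose vectors and probabilities have polynomial encoding length.*

Section 4 shows that finding this lottery is hard. Our algorithm instead works around a constant mechanism that lies well inside $P$.

**Lemma 3.1.** *Let $\kappa=(m+1)(2m+1)$. One can compute in polynomial time a point $c\in P$ such that $Q=P-c$ satisfies $-Q\subseteq\kappa Q$.*

We also write $c$ for the constant mechanism with this value. Using Minkowski sums, define

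$$
K_n=BQ,\qquad K_{i-1}=\sum_{t\in S_i}W_i(t)K_i\quad(i\in[n]). \tag{3}
$$

By (2), $K_0$ is the set of all vectors $\xi(x)-\xi(c)$. Put $g'=g-G\xi(c)$, and note that $g'\ge0$ because $c$ is feasible. Problem (1) becomes

$$
\Delta:=\mathrm{OPT}-r^\top\xi(c)=\max\{\,r^\top z: z\in K_0,\ Gz\le g'\,\}. \tag{4}
$$

Scaling a feasible $z$ toward the origin preserves the constraints exactly. For this reason we approximate the sets $K_i$ multiplicatively.

### 3.2 Estimation of the Polytopes $K_i$

**Lemma 3.2.** *Let $Z=\sum_{j=1}^NB_jQ$ with $B_j\in\mathbb Q^{d\times m}$, and let $1/\zeta\ge3$ be an integer. A randomized algorithm, polynomial in the input length and $1/\zeta$, finds weights $w_j\geq0$ such that, with probability at least $1-\zeta$,*

$$
Z\subseteq\sum_jw_jB_jQ\subseteq(1+3\zeta)Z.
$$

*On every run, at most $M=\mathrm{poly}(d,m,1/\zeta)$ weights are nonzero, and each has $O(\log(NM/\zeta))$ bits.*

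Assume without loss of generality that $1/\varepsilon$ is an integer. Let $\Lambda$ be the input length plus $1/\varepsilon$, and set

$$
\eta=\frac{\varepsilon}{2n+16}.
$$

A *sketch* is a list $Z_0,\dots,Z_n$ in which each $Z_i$ is an explicit sum of rational linear images of $Q$. It is *accurate* if $K_i\subseteq Z_i\subseteq(1+\eta)K_i$ for every $i$. Alternating (3) with Lemma 3.2 gives the following.

**Lemma 3.3.** *A deterministic $\mathrm{poly}(\Lambda)$-time algorithm maps each seed of $b=\mathrm{poly}(\Lambda)$ bits to a sketch. The sketch is accurate for at least a $1-\eta$ fraction of the seeds.*

To *draw a sketch* means to run this algorithm on a fresh uniform seed.

### 3.3 Algorithm

For $i=-1,0,\dots,n$, let $\lambda_i=(1+\eta)^{2(i-n)}$. After stage $i$, the algorithm holds a promise $z\in\mathbb R^d$. The promise is *valid* if $z\in\lambda_iK_i$. The factors $\lambda_i$ increase to $\lambda_n=1$, which leaves room for the approximation error of each stage.

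---

**Algorithm 1: Sequential splitting of promises**

**Require:** reports $s$, an integer $k$ with $2^{-k}\le\eta$.

For each stage $i=0,1,\dots,n$:

1. Repeat the following trial until a proposal is accepted, at most $k$ times.
   - *Propose.* Draw a sketch $Z$.
     - If $i=0$, propose one vector that maximizes $r^\top z'$ subject to $z'\in\lambda_{-1}Z_0$ and $Gz'\le g'$.
     - If $i\ge1$, propose vectors $(z_t)_{t\in S_i}$ in $\lambda_{i-1}Z_i$ with $\sum_tW_i(t)z_t=z$. If none exist, the trial fails.
   - *Vote.* Draw $k$ more sketches. A sketch $Z'$ approves if every proposed vector lies in $(1+\eta)\lambda_{i-1}Z'_i$. Accept if more than $k/2$ approve.
2. If no proposal was accepted, return $0$.
3. If $i=0$, let $z$ be the accepted vector. Otherwise read $s_i$ and set $z\leftarrow z_{s_i}$.

Return a point $y\in Q$ with $By=z$, or $0$ if there is none.

---

Each proposal and each membership test is a linear program whose variables lie in $Q$. We solve these programs with a fixed deterministic routine that returns a vertex.

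An inaccurate sketch can lead Algorithm 1 to make a promise that it cannot keep. We therefore compare it with an *ideal procedure*, which differs in two ways. It also rejects every proposal that contains a vector outside $\lambda_iK_i$, and it has no limit on the number of trials. Let $\bar y(s)$ and $y^\star(s)$ be the expected outputs of Algorithm 1 and of the ideal procedure.

**Lemma 3.4.** *The ideal procedure terminates almost surely, and*

$$
G\,\xi(y^\star)\le g',\qquad r^\top\xi(y^\star)\ge(1-2\eta)\lambda_{-1}\Delta.
$$

The reason is that stage $i$ chooses its split before it reads $s_i$. The equations $\sum_tW_i(t)z_t=z$ then telescope, so the reduced form equals the expected initial promise.

**Lemma 3.5.** *For every $s$, we have $y^\star(s)-\bar y(s)\in(n+1)(k+1)(1+\kappa)2^{-k}\,Q$.*

**Lemma 3.6.** *Algorithm 1 runs in time $\mathrm{poly}(\Lambda,k)$. The vectors $\bar y(s)$ and $y^\star(s)$ can be computed exactly in time $2^{\mathrm{poly}(\Lambda)}k^{O(1)}$.*

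These two lemmas explain the vote. The error decays exponentially in $k$, whereas the cost of computing it exactly grows only polynomially in $k$. Simply enlarging one sketch would not give this, because the number of seeds to enumerate would grow faster than the error bound shrinks. With the vote, a rarely executed exact computation can cancel the error.

---

**Algorithm 2: The mechanism**

**Require:** reports $s$, an integer $\ell$. Set $k=2\ell$ and $q=2^{-\ell}$.

1. With probability $1-q$, let $y$ be the output of Algorithm 1.
2. Otherwise, compute $y=\frac{1-q}{q}\big(y^\star(s)-\bar y(s)\big)$.
3. Output a random action with mean $c+y$.

---

The guarantee uses nothing about the matrices beyond the product form (2).

**Theorem 3.2.** *Let $W_i(t)\in\mathbb Q^{d\times d}$ and $B\in\mathbb Q^{d\times m}$ be arbitrary, and suppose that every constant mechanism is feasible in (1). For a suitable $\ell=\mathrm{poly}(\Lambda)$, Algorithm 2 runs in expected time $\mathrm{poly}(\Lambda)$ on every profile. It samples a mechanism $\hat x$ with*

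$$
G\,\xi(\hat x)\le g,\qquad r^\top\xi(\hat x)\ge(1-\varepsilon)\,\mathrm{OPT}+\varepsilon\, r^\top\xi(c).
$$

In a game, $r^\top\xi(c)=U_{\mathrm R}(c)\ge0$. Our main result follows immediately.

**Theorem 3.3.** *For every game as in Section 2 and every $\varepsilon\in(0,1)$, one can sample an exactly IC mechanism whose receiver utility is at least $1-\varepsilon$ times that of an optimal IC mechanism. On every report profile, the expected time and number of oracle calls are polynomial in the input length and $1/\varepsilon$.*

The same statement holds with "$\nu$-IC" in both places, for any rational $\nu\ge0$. We have not tried to optimize the degree of the polynomial.

## 4. Lower Bounds

We first show that the loss $\varepsilon$ is unavoidable, even with identical senders.

**Theorem 4.1.** *Consider symmetric games with two actions and an unrestricted number of signals, under ex-interim IC. Suppose an algorithm samples an IC, $(1-\varepsilon)$-optimal mechanism in expected time polynomial in the input length and $\log(1/\varepsilon)$. Then $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$. In particular, the same conclusion follows if optimal IC mechanisms can be sampled in expected polynomial time.*

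In the reduction, one IC constraint acts as the capacity of a knapsack with exponentially many items. The action played on a single profile reveals where the capacity runs out.

Theorem 3.2 also assumes that constant mechanisms are feasible. This can fail if a sender may insist on a default action, and then the problem becomes inapproximable.

**Proposition 4.2.** *In games with actions $0$ and $1$, add the constraint that one designated sender weakly prefers the mechanism, in expectation, to action $0$. Unless $\mathsf{NP}=\mathsf{RP}$, for no constant $\alpha>0$ can a feasible $\alpha$-optimal mechanism be sampled in expected polynomial time.*

## 5. Online Information Acquisition with Full Feedback

We follow the full feedback protocol of Cacciamani et al. (2023). Payoffs are known and lie in $[0,1]$, while $p$ and the $\psi_i$ are unknown. In each of $T$ independent rounds, the receiver selects a mechanism $x^t$, the senders are assumed to report truthfully, and the state is then revealed. With $x^\star$ an optimal IC mechanism, the regret and the violation are

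$$
R^T=\sum_{t=1}^T\big(U_{\mathrm R}(x^\star)-U_{\mathrm R}(x^t)\big),\qquad
V^T=\sum_{t=1}^T\max_{i,\ \varphi\in\Phi_i}\big(U_i^\varphi(x^t)-U_i(x^t)\big)^+.
$$

For symmetric games with signal set $S$, they bound both quantities by $\tilde O\big(\binom{n+|S|-1}{n}\sqrt T\big)$. Running our algorithm on the empirical game replaces the binomial coefficient by a polynomial, at the price of a dependence on $|\Theta|$.

**Theorem 5.1.** *Let $D=|\Theta|\sum_i|S_i|$ and $\delta\in(0,1)$. Under full feedback, there is an algorithm that, with probability at least $1-\delta$, satisfies*

$$
R^T,\ V^T\le O\Big(\sqrt{T\big(D\log(T+1)+\log(1/\delta)\big)}\Big).
$$

*Its expected time per round is polynomial in the size of the game, $T$ and $\log(1/\delta)$.*

## A. Proofs Omitted from Section 3

### A.1 Compact Formulation

**Proof of Theorem 3.1.** The set of reduced forms is the polytope $K=\sum_sW(s)P\subseteq[0,1]^d$. Each vertex equals $\sum_sW(s)a_s$ for some actions $a_s$. The product of the denominators of all the $\psi_i(t\mid\theta)$ is a common denominator of its entries, so the vertices have polynomial length.

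By Fact 2.1, an optimal vertex $\xi^\star$ of $K\cap\{\xi:G\xi\le g\}$ also has polynomial length. Carathéodory's theorem writes $\xi^\star$ as a convex combination of at most $d+1$ affinely independent vertices of $K$. The coefficients are the unique solution of a linear system, so they have polynomial length.

Fix one of these vertices. Let $y$ be the sum of the normals of $d$ linearly independent defining inequalities that are tight there. Then $y$ has polynomial length, and the vertex is the unique maximizer of $y^\top\xi$ over $K$. The score rule of $y$ maximizes $\sum_sy^\top W(s)x(s)$ term by term, so its reduced form is this vertex. The resulting lottery has reduced form $\xi^\star$. ∎

**Proof of Lemma 3.1.** Take $a_0\in\mathcal A$ and apply Fact 2.2 to $P-a_0$. Write the basis as $a_1-a_0,\dots,a_j-a_0$, where $j\le m$. Let $c$ be the average of $a_0,\dots,a_j$.

Every $y\in P$ is an affine combination $\sum_l\mu_la_l$ with $|\mu_l|\le2$ for $l\ge1$. Hence all coefficients, including $\mu_0$, are at most $2m+1$. The affine coefficients of $c-(y-c)/\kappa$ are

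$$
\frac1\kappa\Big(\frac{\kappa+1}{j+1}-\mu_l\Big)\ge0.
$$

This point therefore lies in $P$, which means that $-(y-c)\in\kappa Q$. ∎

### A.2 Estimation

**Proof of Lemma 3.2.** If $Z=\{0\}$, return zero weights. Otherwise let $h_j(y)=\max_{v\in B_jQ}y^\top v$. Then $h=\sum_jh_j$ is the support function of $Z$, and we can optimize over $Z$ term by term. Since $0\in Q$, we have $h_j\ge0$ and $B_jQ\subseteq Z$. Lemma 3.1 gives $h(-y)\le\kappa h(y)$.

*Sampling probabilities.* Apply Fact 2.2 to $Z$. Let $e_l$ be the basis vectors and $f_l$ the corresponding coordinate functionals, so that $h(\pm f_l)\le2$. For $v\in B_jQ$,

$$
y^\top v=\sum_l(f_l^\top v)(y^\top e_l)\le\sigma_j\,h(y),
\qquad\text{where }\ \sigma_j=\kappa\sum_l\big(h_j(f_l)+h_j(-f_l)\big).
$$

Thus $h_j\le\sigma_jh$, and $\sum_j\sigma_j\le4\kappa d$.

Set $\Gamma=8\kappa d$ and $\gamma=\lceil\log_2(2N)\rceil$. Let $\pi_j$ be the least multiple of $2^{-\gamma}$ that is strictly greater than $\sigma_j/\Gamma$. These numbers sum to at most $1$, and we increase $\pi_1$ so that they sum to $1$.

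Draw $j_1,\dots,j_M$ independently from $\pi$, using $\gamma M$ fair bits. Define

$$
\tilde Z=\frac1M\sum_{l=1}^M\frac{B_{j_l}Q}{\pi_{j_l}}.
$$

Its support function $\tilde h(y)$ is an average of independent variables in $[0,\Gamma h(y)]$ with mean $h(y)$. By Hoeffding's inequality, for each fixed $y$,

$$
\Pr\Big[|\tilde h(y)-h(y)|>\tfrac\zeta2h(y)\Big]\le2\exp\Big(-\frac{M\zeta^2}{2\Gamma^2}\Big). \tag{5}
$$

*Uniformity in $y$.* Both $Z$ and $\tilde Z$ lie in $V=\operatorname{span}Z$. On $V$, the function $\|y\|=\max\{h(y),h(-y)\}$ is a norm, and $h\ge1/\kappa$ on its unit sphere. By subadditivity, $h$ is $1$-Lipschitz and $\tilde h$ is $\Gamma$-Lipschitz in this norm.

Let $\rho=\zeta/(2\kappa(\Gamma+2))$. The unit sphere has a $\rho$-net of size at most $(3/\rho)^d$. For a suitable $M=O(d\,\Gamma^2\zeta^{-2}\log(\Gamma/\zeta))$, with probability at least $1-\zeta$ the event in (5) occurs at no point of the net. Comparing any unit vector $y$ with a nearest net point then gives

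$$
|\tilde h(y)-h(y)|\le(\Gamma+1)\rho+\tfrac\zeta2\big(h(y)+\rho\big)\le\zeta h(y).
$$

Hence $(1-\zeta)Z\subseteq\tilde Z\subseteq(1+\zeta)Z$. Return the weights of $\tilde Z/(1-\zeta)$. They have the stated length, and $(1+\zeta)/(1-\zeta)\le1+3\zeta$. ∎

**Proof of Lemma 3.3.** Let $\zeta=\eta/(6n)$ and $Z_n=BQ$. For $i=n,\dots,1$, obtain $Z_{i-1}$ by applying Lemma 3.2 to $\sum_tW_i(t)Z_i$, which has at most $M|S_i|$ summands.

All applications succeed with probability at least $1-n\zeta\ge1-\eta$. Linear maps and Minkowski sums preserve inclusions, so in that case induction gives

$$
K_i\subseteq Z_i\subseteq(1+3\zeta)^{n-i}K_i\subseteq(1+\eta)K_i.
$$

On every run, each summand has the form $w\,W_{i+1}(t_{i+1})\cdots W_n(t_n)BQ$, where $w$ is a product of at most $n$ weights from Lemma 3.2. All numbers therefore have polynomial length. The time and the number of random bits are polynomial in the worst case, and we pad the seed to a fixed length $b$. ∎

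### A.3 Algorithm

We begin with two properties of a trial at stage $i$. A proposal is *valid* if all its vectors lie in $\lambda_iK_i$.

**Lemma A.1.**

*(a) An invalid proposal wins the vote with probability at most $2^{-k}$.*

*(b) Suppose that $i=0$ or that the current promise is valid. With probability at least $1-2\eta$, the trial uses an accurate sketch to make a valid proposal, and this proposal wins the vote.*

**Proof.** Since $\eta\le1/16$, the probability that at least half of the $k$ voting sketches are inaccurate is at most $2^k\eta^{k/2}\le2^{-k}$.

An accurate sketch approves only vectors in $(1+\eta)^2\lambda_{i-1}K_i=\lambda_iK_i$. This proves (a).

For (b), suppose that the proposing sketch is accurate. At stage $0$, a proposal exists because $0$ is feasible. At a later stage, one exists because

$$
z\in\lambda_{i-1}K_{i-1}=\sum_tW_i(t)\,\lambda_{i-1}K_i\subseteq\sum_tW_i(t)\,\lambda_{i-1}Z_i.
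$$

All proposed vectors lie in $\lambda_{i-1}Z_i\subseteq(1+\eta)\lambda_{i-1}K_i$. So the proposal is valid, and every accurate voting sketch approves it. The total failure probability is at most $\eta+2^{-k}\le2\eta$. ∎

**Proof of Lemma 3.4.** The ideal procedure holds only valid promises. By Lemma A.1(b), each stage ends almost surely.

*Promises are kept.* For a valid stage-$i$ promise $z$, let $F_i(z;s_{>i})$ be the expected output when the procedure continues from $z$ with remaining reports $s_{>i}$. We claim that

$$
\sum_{s_{>i}}W_{i+1}(s_{i+1})\cdots W_n(s_n)\,B\,F_i(z;s_{>i})=z. \tag{6}
$$

For $i=n$, validity means $z\in BQ$, so the output $y$ satisfies $By=z$.

Assume (6) for $i\geq1$, and let $z$ be a valid promise at stage $i-1$. Given $z$, the law of the family $(z_t)$ accepted at stage $i$ does not depend on the reports. Hence

$$
F_{i-1}(z;t,s_{>i})=\mathbb E\big[F_i(z_t;s_{>i})\big],
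$$

with the same law for all $(t,s_{>i})$. By linearity and the inductive hypothesis, the left side of (6) for $i-1$ equals

$$
\mathbb E\Big[\sum_tW_i(t)z_t\Big]=z.
$$

This proves the claim. Taking $i=0$ gives $\xi(y^\star)=\mathbb E[z^0]$, where $z^0$ is the promise accepted at stage $0$.

*Constraints and value.* Every stage-$0$ proposal $z'$ satisfies $Gz'\le g'$, so $G\xi(y^\star)\le g'$. Every such proposal also satisfies $r^\top z'\ge0$, because $0$ is feasible.

Let $z^\star$ attain (4). If the proposing sketch is accurate, then $\lambda_{-1}z^\star$ is feasible at stage $0$, since $K_0\subseteq Z_0$ and $g'\ge0$. The proposal then has value at least $\lambda_{-1}\Delta$. By Lemma A.1(b), the first trial accepts such a proposal with probability at least $1-2\eta$. ∎

**Proof of Lemma 3.5.** Run both procedures with the same seeds in each trial. Suppose they agree before some stage. They can disagree in that stage only in two cases: an invalid proposal wins one of the first $k$ votes, or the ideal procedure accepts nothing in its first $k$ trials.

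By Lemma A.1, these events have total probability at most $k2^{-k}+(2\eta)^k\le(k+1)2^{-k}$. The outputs therefore differ with probability at most $(n+1)(k+1)2^{-k}$. Their difference always lies in $Q-Q\subseteq(1+\kappa)Q$, which is convex and contains $0$. Taking expectations gives the result. ∎

**Proof of Lemma 3.6.**

*Encoding lengths.* Write $Z_i=\sum_jB_jQ$. At a stage $i\ge1$, the unknowns are points $y_{t,j}\in Q$, with $z_t=\lambda_{i-1}\sum_jB_jy_{t,j}$. A vertex of the feasible region solves a nonsingular linear system. Its rows come from defining inequalities of $Q$ and from the equation $\sum_tW_i(t)z_t=z$.

The promise $z$ appears only on the right-hand side of this system, and all other entries have length $\mathrm{poly}(\Lambda)$. So each new promise is the image of the previous one under an affine map of length $\mathrm{poly}(\Lambda)$. The stage-$0$ promise has length $\mathrm{poly}(\Lambda)$, and so does a composition of $n$ such maps. Thus every promise in either procedure has length $\mathrm{poly}(\Lambda)$, independently of $k$. Fact 2.1 now bounds the running time of Algorithm 1.

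*Exact expectations.* Fix a stage and the current promise. For each seed $\omega\in\{0,1\}^b$, compute its proposal. By enumerating all voting seeds, find the fraction $\alpha_\omega$ that approve it. The proposal wins the vote with probability

$$
\beta_\omega=\sum_{j>k/2}\binom kj\alpha_\omega^j(1-\alpha_\omega)^{k-j}.
$$

Let $\chi_\omega\in\{0,1\}$ indicate whether the proposal is valid. By (3), linear programs of size $2^{\mathrm{poly}(\Lambda)}$ decide this. If $\omega$ yields no proposal, put $\beta_\omega=\chi_\omega=0$.

Let $\bar\beta=2^{-b}\sum_\omega\beta_\omega$. Algorithm 1 and the ideal procedure end the stage with the proposal of seed $\omega$ with respective probabilities

$$
2^{-b}\beta_\omega\sum_{j=0}^{k-1}(1-\bar\beta)^j
\qquad\text{and}\qquad
\frac{\chi_\omega\beta_\omega}{\sum_{\omega'}\chi_{\omega'}\beta_{\omega'}}.
$$

The second expression is needed only at stage $0$ and for valid promises, where its denominator is positive by Lemma A.1(b). Both are rationals of length $\mathrm{poly}(\Lambda,k)$.

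Given $s$, the output is determined by the $n+1$ accepted seeds, and runs that stop early contribute $0$. Each expectation is thus a sum of at most $2^{(n+1)b}$ rational vectors of length $\mathrm{poly}(\Lambda,k)$. Since $b$ does not depend on $k$, the total time is $2^{\mathrm{poly}(\Lambda)}k^{O(1)}$. ∎

**Proof of Theorem 3.2.** By Lemma 3.6 and Fact 2.1, there is a polynomial $f$, independent of $k$, such that Step 2 followed by Step 3 takes expected time at most $2^{f(\Lambda)}k^{O(1)}$. Let $\ell$ be the least integer with

$$
\ell\ge f(\Lambda),\qquad 2^\ell\ge\max\{1/\eta,\ (n+1)(2\ell+1)(1+\kappa)\}.
$$

Then $\ell=\mathrm{poly}(\Lambda)$. Step 2 runs with probability $2^{-\ell}$, so the expected time of Algorithm 2 is $\mathrm{poly}(\Lambda)$.

By Lemma 3.5, the vector computed in Step 2 lies in $(n+1)(2\ell+1)(1+\kappa)2^{-\ell}Q\subseteq Q$. Hence Step 3 is always possible. The expected action is

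$$
\hat x(s)=c+(1-q)\bar y(s)+(1-q)\big(y^\star(s)-\bar y(s)\big)=c+(1-q)\,y^\star(s).
$$

Lemma 3.4 and $g'\ge0$ give

$$
G\xi(\hat x)\le G\xi(c)+(1-q)g'\le g.
$$

Since $q\le\eta$ and $\Delta\ge0$, the same lemma gives

$$
r^\top\xi(\hat x)-r^\top\xi(c)\ \ge\ (1-\eta)(1-2\eta)(1+\eta)^{-2n-2}\Delta\ \ge\ \big(1-(2n+5)\eta\big)\Delta\ \ge\ (1-\varepsilon)\Delta.
$$

Substituting $\Delta=\mathrm{OPT}-r^\top\xi(c)$ completes the proof. ∎

## B. Proofs Omitted from Section 4

**Proof of Theorem 4.1.**

*A counting problem.* Counting the perfect matchings of a bipartite graph is #P-complete (Valiant, 1979). Take a graph with $n-1\ge2$ vertices on each side and a nonempty edge set $E$. Label its vertices with the first $2(n-1)$ primes, and let $\Pi$ be their product.

For an edge $e$, let $w(e)$ be the product of the labels of its endpoints. For $\mathbf e\in E^{n-1}$, let $v(\mathbf e)=\prod_jw(e_j)$. Then $v(\mathbf e)=\Pi$ exactly when $\mathbf e$ lists a perfect matching. With $C(N)=|\{\mathbf e\in E^{n-1}:v(\mathbf e)\ge N\}|$, the number of perfect matchings is

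$$
\frac{C(\Pi)-C(\Pi+1)}{(n-1)!}.
$$

By binary search, it suffices to decide whether $C(N)\ge J$ for given integers $N\ge1$ and $1\le J\le|E|^{n-1}$.

*The game.* There are $n$ senders, and the signal set is $S=E\cup\{\tau,\ast,o\}$. A power such as $\tau^{n-1}$ denotes a constant tuple. The set of *items* is $I=E^{n-1}\cup\{\tau^{n-1}\}$. Put $v(\tau^{n-1})=N-\frac12$, and put $v=0$ outside $I$. Let $H$ be an integer of polynomial length that exceeds $n|I|$ and every item value.

For $t\in S$ and $f:S^{n-1}\to\mathbb R$, define

$$
\langle t,f\rangle(s)=\sum_i\mathbf 1[s_i=t]\,f(s_{-i}).
$$

Consider the following functions on $S^n$:

$$
\mu_{\mathrm S}=-\langle\ast,\mathbf 1_I\rangle+J\,\langle\ast,\mathbf 1_{o^{n-1}}\rangle+H\sum_{e\in E\cup\{\tau\}}\mathbf 1_{e^n},
\qquad
\mu_{\mathrm R}=\langle\ast,v\rangle-H\,\langle o,\mathbf 1_I\rangle.
$$

Each of $\mathbf 1_I$, $\mathbf 1_{o^{n-1}}$ and $v$ is a combination of at most two tensor powers $f^{\otimes(n-1)}$, where $f$ is a nonzero nonnegative vector on $S$. Furthermore,

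$$
\langle t,f^{\otimes(n-1)}\rangle=\frac{d}{d\gamma}(f+\gamma\mathbf 1_t)^{\otimes n}\Big|_{\gamma=0}.
$$

By polynomial interpolation, this derivative is a rational combination of the values at $\gamma=0,\dots,n$. After normalizing, we obtain in polynomial time distributions $(\psi_\theta)_{\theta\in\Theta}$ on $S$ and rationals $\alpha_\theta,\beta_\theta$ such that

$$
\mu_{\mathrm S}=\sum_\theta\alpha_\theta\psi_\theta^{\otimes n},\qquad
\mu_{\mathrm R}=\sum_\theta\beta_\theta\psi_\theta^{\otimes n}.
$$

Use the $\psi_\theta$ as the common signaling scheme, with a uniform prior. Let $F$ be the ceiling of the largest of the $|\alpha_\theta|$ and $|\beta_\theta|$. Action $0$ pays everyone $\frac12$. Action $1$ pays each sender $\frac12+\frac{\alpha_\theta}{2F}$ and pays the receiver $\frac12+\frac{\beta_\theta}{2F}$. This game is symmetric.

Write $x(s)$ for the probability of action $1$. Then

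$$
U_{\mathrm R}(x)=\frac12+\frac{\mu_{\mathrm R}^\top x}{2F|\Theta|}.
$$

Ex-interim IC says that, for each $i$ and $t$, the report $t'=t$ maximizes

$$
\sum_{s_{-i}}\mu_{\mathrm S}(t,s_{-i})\,x(t',s_{-i}). \tag{7}
$$

*A feasible mechanism.* Let $I^\star$ consist of $J$ items of largest value, and let $V^\star$ be their total value. Define $x^\circ(s)=1$ in the following cases, and $x^\circ(s)=0$ otherwise:

- for some $i$, $s_i=\ast$ and $s_{-i}\in I^\star\cup\{o^{n-1}\}$;
- $s$ contains at least two copies of $\ast$;
- $s=e^n$ for some $e\in E\cup\{\tau\}$.

We check (7) for each signal.

- *Signal $\ast$.* The truthful report gives $-J+J=0$. Any other report forfeits the only positive term, so it gives at most $0$.
- *Signal $o$.* All nonzero coefficients are positive, and the truthful report already yields action $1$ on the corresponding profiles.
- *Signal $e\in E\cup\{\tau\}$.* The coefficient is $H$ at $e^n$, where the truthful report yields action $1$. There are at most $n|I|$ other nonzero coefficients. Each equals $-1$ and belongs to a profile in which another sender has $\ast$. Reporting $\ast$ yields action $1$ on all those profiles, so it cannot help. Any other lie loses $H$ and gains at most $n|I|$.

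Thus $x^\circ$ is IC, and $\mu_{\mathrm R}^\top x^\circ=nV^\star$.

*Near-optimal mechanisms.* Let $x$ be IC. We have $\mu_{\mathrm R}^\top x=\sum_iV_i$, where

$$
V_i=\sum_{\mathbf e\in I}\big(v(\mathbf e)\,x(\ast,\mathbf e)-H\,x(o,\mathbf e)\big)
$$

and the first argument of $x$ is the report of sender $i$. Her constraint against reporting $o$ on signal $\ast$ implies

$$
\sum_{\mathbf e\in I}x(\ast,\mathbf e)\le J+\sum_{\mathbf e\in I}x(o,\mathbf e).
$$

Let $\lambda\in[0,H]$ satisfy $v\ge\lambda$ on $I^\star$ and $v\le\lambda$ on $I\setminus I^\star$. Multiplying the last inequality by $\lambda$ gives

$$
V_i\le\lambda J+\sum_{\mathbf e\in I}(v(\mathbf e)-\lambda)\,x(\ast,\mathbf e)
=V^\star-\sum_{\mathbf e\in I}|v(\mathbf e)-\lambda|\,\big|x(\ast,\mathbf e)-\mathbf 1_{I^\star}(\mathbf e)\big|. \tag{8}
$$

In particular, $V_i\le V^\star$ for every $i$, so $x^\circ$ is optimal.

Take $\varepsilon=1/(16F|\Theta|)$, which has polynomial encoding length. If $x$ is $(1-\varepsilon)$-optimal, then $\sum_iV_i\ge nV^\star-\frac18$, and hence $V_1\ge V^\star-\frac18$. There are two cases.

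- If $C(N)\ge J$, then $\tau^{n-1}\notin I^\star$. Using $\lambda=\min_{I^\star}v\ge N$ in (8) gives $x(\ast,\tau^{n-1})\le\frac14$.
- If $C(N)<J$, then $\tau^{n-1}\in I^\star$. Using $\lambda=\max_{I\setminus I^\star}v\le N-1$ gives $x(\ast,\tau^{n-1})\ge\frac34$.

Repeatedly sampling the action on this one profile distinguishes the cases with exponentially small error. By Markov's inequality, we may cut off the whole computation after polynomially many steps. This counts perfect matchings in bounded-error polynomial time. ∎

**Proof of Proposition 4.2.** Take a 3-CNF formula on $n$ variables, with three distinct variables in each clause. Introduce one sender per variable. These senders have signals $\{0,1,\bot\}$ and are indifferent between the actions. The designated sender is an additional one with a single signal. Every mechanism is therefore IC.

The prior is uniform over the following states. The last column shows the designated sender's gain from action $1$ relative to action $0$.

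| State | Signals of the first $n$ senders | Gain |
|---|---|---|
| $\theta_0$ | uniform on $\{0,1\}^n$ | $4$ |
| one state per clause | uniform on the assignments violating that clause | $-1$ |
| $\theta_\bot$ | $\bot^n$ | $-4\cdot2^{-n}$ |

Each of these signal distributions is a product. The receiver obtains $1$ from action $1$ in state $\theta_\bot$, and $0$ otherwise.

Let $x(s)$ be the probability of action $1$, and let $b(s)$ be the number of clauses violated by $s$. The participation constraint is

$$
\sum_{s\in\{0,1\}^n}\big(1-2b(s)\big)\,x(s)\ \ge\ x(\bot^n).
$$

If the formula is unsatisfiable, this forces $x(\bot^n)=0$. If it is satisfiable, playing action $1$ exactly on $\bot^n$ and on one satisfying assignment is feasible. Every $\alpha$-optimal mechanism then has $x(\bot^n)\ge\alpha$. Sampling the action on $\bot^n$ therefore decides satisfiability with one-sided error. ∎

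## C. Proofs Omitted from Section 5

**Proof of Theorem 5.1.** Let $\mu$ be the joint law of $(\theta,s)$. After $t$ rounds, estimate $p$ and each $\psi_i$ by empirical frequencies, using uniform signal distributions for unseen states. Let $\hat\mu_t$ be the resulting conditionally independent law. It is determined by the counts of the pairs $(\theta,s_i)$, and there are at most $(t+1)^D$ possible tables of counts.

The function $\log(\hat\mu_t/\mu)$ is a sum of functions of $\theta$ and of the pairs $(\theta,s_i)$. On these marginals, $\hat\mu_t$ agrees with the empirical distribution. Hence every data sequence of positive probability satisfies

$$
\mu^{\otimes t}(\text{data})=\hat\mu_t^{\otimes t}(\text{data})\;e^{-t\,\mathrm{KL}(\hat\mu_t\|\mu)}.
$$

Summing over the sequences with a given table, and then over tables, gives

$$
\Pr\big[\mathrm{KL}(\hat\mu_t\|\mu)>\gamma\big]\le(t+1)^De^{-t\gamma}.
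$$

By Pinsker's inequality and a union bound, with probability at least $1-\delta$, for all $t\le T$ the total variation distance between $\hat\mu_t$ and $\mu$ is at most

$$
\rho_t=\sqrt{\frac{D\log(T+1)+\log(T/\delta)}{2t}}.
$$

Replace $\rho_t$ by a rational upper bound within $1/T$. Each of $U_{\mathrm R}(x)$, $U_i(x)$ and $U_i^\varphi(x)$ is the expectation of a $[0,1]$-valued function of $(\theta,s)$. On the event above, its true and empirical values thus differ by at most $\rho_t$, simultaneously for all $x$.

Play a constant mechanism in the first round. In round $t+1$, apply Theorem 3.2 to the empirical game with the $2\rho_t$-IC constraints and $\varepsilon=1/T$. The mechanism $x^\star$ is feasible for this problem. The round therefore contributes at most $2\rho_t+1/T$ to the regret and at most $4\rho_t$ to the violation. Summing over $t$ gives the result. ∎
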